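\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}

\title{\bf Exact controllability of time-varying semilinear systems: a sharp criterion for convex or concave growth bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite dimensional systems $x'=A(t)x+f(t,x)+B(t)u$ with integrable coefficients and $\|f(t,x)\|\le\mu(t)\Omega(\|x\|)+h(t)$, where $\mu,h$ are integrable and $\Omega$ is nondecreasing. For convex or concave $\Omega$, we prove that all such systems, with $h$ arbitrary, are exactly controllable if and only if a certain action, built from the Legendre transform of $\Omega$, is infinite on every nonzero arc $p$ with $B^*p=0$. For general $\Omega$ of Osgood type and bounded $B$, we obtain exact controllability under weaker hypotheses than those of a recent approximate controllability theorem of Henr\'{\i}quez and Pinaud. For constant $A,B$ and growth $s\ln s$, we compute the exact threshold in a critical family of weights $\mu$.
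\end{abstract}

\bigskip
\noindent
\textbf{MSC 2020 subject classification}: 93B05, 93C10 (Primary); 93C15, 49N15 (Secondary).\\
\textbf{Keywords}: Exact controllability; semilinear ordinary differential equations; superlinear perturbations; convex duality.

\section{Introduction}

A basic question about a control system
\begin{equation}\label{gen}
x'(t)=F(t,x(t),u(t)),\quad x(t)\in\R^n,\ u(t)\in\R^m,\ 0\le t\le T,
\end{equation}
is whether every state can be carried to every other state in the given time. For smooth $F$ one can use linearization and Lie brackets, see \cite{Co}. When little is known about the nonlinear terms except their size, it is natural to compare the semilinear system
\begin{equation}\label{semi}
x'(t)=A(t)x(t)+f(t,x(t))+B(t)u(t),\quad 0\le t\le T,
\end{equation}
with its linear part
\begin{equation}\label{lin}
x'(t)=A(t)x(t)+B(t)u(t),\quad 0\le t\le T,
\end{equation}
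and to ask which bounds
\begin{equation}\label{bound}
\|f(t,x)\|\le\mu(t)\,\Omega(\|x\|)
\end{equation}
guarantee the controllability of \eqref{semi}.

Lukes \cite{Lu} treated bounded perturbations of controllable linear systems, and Dauer \cite{Da} proved exact controllability for perturbations of sublinear growth. Do \cite{Do} allowed sums of growth functions with integrable weights, subject to a smallness condition at infinity. Davison and Kunze \cite{DK} froze the state in the coefficients and assumed uniform positivity of the resulting Gramians. Fixed point arguments of this kind are surveyed in \cite{BD,Kl}, and sufficient conditions in terms of nonlinear Gramians are given in \cite{TC}.

The closest work to ours is that of Henr\'{\i}quez and Pinaud \cite{HP}, which admits superlinear bounds of Osgood type such as $\Omega(s)=(s+e)\ln(s+e)$. Their Theorem 3.3 asserts approximate controllability when $A$ is bounded, $f$ is locally Lipschitz, \eqref{lin} is controllable on every subinterval, and a condition called (C5) holds. That condition implies
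\begin{equation}\label{hp}
\lim_{\omega\to0^+}\Omega\Big(\frac{C\omega}{\beta(\omega)}\Big)\int_{T-\omega}^T\mu(t)\,dt=0\quad\text{for every }C>0,
\end{equation}
where $\beta(\omega)$ is the least eigenvalue of the Gramian on $[T-\omega,T]$. Their estimate (3.2) tacitly uses that $B$ is bounded, and Example \ref{unb} shows that the statement can fail otherwise. Our proofs do not rely on that theorem.

All these conditions are only sufficient. Here we determine exactly which convex or concave bounds \eqref{bound} preserve controllability. The only obstruction turns out to be a moving half-space, invariant under the control directions, in which some perturbation can trap the state. When there is no such half-space, every perturbed system is exactly controllable by polynomial controls. The same method gives, for bounded $B$ and without any convexity assumption, exact controllability under hypotheses weaker than those of \cite{HP} (Corollary \ref{corhp}). For constant coefficients the criterion leads to an integral test and to an exact critical constant (Theorem \ref{inv}).

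Dual arcs and conjugate integrands come from Rockafellar's work on problems of Bolza \cite{R1,R2}, and a dual test for the controllability of convex processes is due to Aubin, Frankowska and Olech \cite{AFO}. In those duality theories the trajectories form a convex set. Here they do not, since only the bound on $f$ is convex. We therefore replace separation of convex sets by a fixed point argument based on the proximal map of Minty and Moreau \cite{Mi,Mo}.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean product and norm. Matrices carry the induced norm, and $M^*$ is the transpose of $M$. The symbols $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ denote Lebesgue norms. An \emph{arc} is an absolutely continuous function with values in $\R^n$, defined on $[0,T]$ unless another interval is specified. Throughout, $A$, $B$ and $\mu\ge0$ are integrable, and $\Omega:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing. For $a,b\ge0$ we put
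\[
G(a,b)=\sup_{s\ge0}\,\big(bs-a\Omega(s)\big),\qquad \Omega^*(b)=G(1,b).
\]
Thus $G(a,b)=a\Omega^*(b/a)$ for $a>0$, while $G(0,0)=0$ and $G(0,b)=\infty$ for $b>0$.

Section 2 contains estimates for the linear system and an existence theorem for the two-point problem associated with \eqref{gen}. Section 3 applies them to \eqref{semi}. Our main result is Theorem \ref{main}. For bounds of Osgood type it takes the following form.

\begin{theorem}
Let $\Omega$ be convex or concave, with $\int_0^\infty ds/(1+\Omega(s))=\infty$. The following statements are equivalent.
\begin{itemize}
\item[(i)] System \eqref{semi} is exactly controllable for every Carath\'eodory function $f$ satisfying \eqref{bound}.
\item[(ii)] System \eqref{semi} is approximately controllable for every locally Lipschitz $f$ satisfying \eqref{bound}.
\item[(iii)] Every arc $p\not\equiv0$ with $B^*p=0$ a.e.\ satisfies
\[
\int_0^TG\big(\mu(t)\|p(t)\|,\ \|p'(t)+A^*(t)p(t)\|\big)\,dt=\infty .
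\]
\end{itemize}
\end{theorem}

\section{Preliminaries}

Let $\Phi(t,s)$ be the transition matrix of $x'=A(t)x$, and let $N_\Phi\ge1$ bound $\|\Phi(t,s)\|$ for all $s,t\in[0,T]$. For an arc $p$ we write
\[
Dp=p'+A^*p,
\]
and we denote by $\cP$ the set of arcs $p\not\equiv0$ such that $B^*p=0$ a.e. By the classical duality between controllability and observability, \eqref{lin} is controllable if and only if no $p\in\cP$ solves $Dp=0$. We need two quantitative forms of this fact.

If $B$ is square integrable and $I=[a,b]\subseteq[0,T]$, the Gramian on $I$ is
\[
M_I=\int_a^b\Phi(a,s)B(s)B^*(s)\Phi(a,s)^*\,ds .
\]
It is positive definite exactly when \eqref{lin} is controllable on $I$. In that case we set $\kappa_I=(\|M_I\|\,\|M_I^{-1}\|)^{1/2}\ge1$.

\begin{proposition}\label{obs}
Let $B$ be square integrable and $M_I$ positive definite. Every arc $p$ on $I$ with $B^*p=0$ a.e.\ satisfies
\[
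\max_{t\in I}\|p(t)\|\le N_\Phi^2\,\kappa_I\int_I\|Dp\|\,dt .
\]
\end{proposition}

\begin{proof}
Put $M(t)=M_{[a,t]}$ and $q(t)=\Phi(t,a)^*p(t)$. Then $q'=\Phi(t,a)^*Dp$ and $M'q=0$ a.e. We integrate $(Mq)'$ over $[a,t]$ and $((M_I-M)q)'$ over $[t,b]$, and obtain
\[
M_Iq(t)=\int_a^tM(s)q'(s)\,ds-\int_t^b(M_I-M(s))q'(s)\,ds .
\]
A symmetric matrix $Q$ with $0\le Q\le M_I$ satisfies
\[
\|M_I^{-1}Q\|\le\|M_I^{-1/2}\|\,\|M_I^{-1/2}QM_I^{-1/2}\|\,\|M_I^{1/2}\|\le\kappa_I .
\]
Hence $\|q(t)\|\le\kappa_I\int_I\|q'\|$. Since $p(t)=\Phi(a,t)^*q(t)$, the estimate follows.
\end{proof}

Suppose next that $(A,B)$ is a constant controllable pair. Its \emph{index} $k$ is the least integer such that $[B,AB,\dots,A^{k-1}B]$ has rank $n$. If $k=1$, then $\cP$ is empty. If $k\ge2$, let $P$ be the orthogonal projection onto the range of $B$, and set
\begin{equation}\label{sigma}
\begin{gathered}
V=\{\xi\in\R^n: P(A^*)^j\xi=0\text{ for }0\le j\le k-2\},\\
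\sigma=\min\{\|P(A^*)^{k-1}\xi\|:\xi\in V,\ \|\xi\|=1\}.
\end{gathered}
\end{equation}
By the definition of $k$, we have $V\neq\{0\}$ and $\sigma>0$. The exponents in the next lemma are those familiar from the theory of fast controls \cite{Se}.

\begin{lemma}\label{const}
Let $(A,B)$ be a constant controllable pair of index $k\ge2$.
\begin{itemize}
\item[(i)] There are $c,\delta_0>0$ such that $\int_a^b\|Dp\|\,dt\ge c(b-a)^{k-1}\|p(b)\|$ for all $p\in\cP$ and all $[a,b]\subseteq[0,T]$ with $b-a\le\delta_0$.
\item[(ii)] There is a Lipschitz arc $p_*\in\cP$ without zeros such that, with $\tau=T-t$,
\[
\frac{\|Dp_*(t)\|}{\|p_*(t)\|}=\frac{\sigma\,\tau^{k-2}}{(k-2)!}+O(\tau^{k-1}),\quad\tau\to0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\delta=b-a\le1$. Variation of constants gives
\begin{equation}\label{voc}
p(t)=e^{(b-t)A^*}p(b)-\int_t^be^{(s-t)A^*}Dp(s)\,ds .
\end{equation}
As $Pp=0$, we get $\|Pe^{rA^*}p(b)\|\le N_\Phi\int_a^b\|Dp\|$ for $0\le r\le\delta$. Norms on the polynomials of degree less than $k$ on $[0,1]$ are equivalent. After rescaling, this and the rank condition give
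\[
\max_{0\le r\le\delta}\Big\|\sum_{j<k}\frac{r^j}{j!}P(A^*)^j\xi\Big\|\ge c_1\sum_{j<k}\delta^j\|P(A^*)^j\xi\|\ge c_2\delta^{k-1}\|\xi\|,
\]
with $c_1,c_2>0$ independent of $\delta$ and $\xi\in\R^n$. The polynomial on the left differs from $Pe^{rA^*}\xi$ by $O(\delta^k\|\xi\|)$. Taking $\xi=p(b)$ and $\delta$ small proves (i).

(ii) Let $\xi$ attain the minimum in \eqref{sigma}, and put $z(t)=e^{\tau A^*}\xi$. Then $Dz=0$ and $Pz(t)=\sum_{j\ge k-1}\tau^jP(A^*)^j\xi/j!$. Define $p_*=z-Pz$ on $[T-\delta,T]$, and extend it to $[0,T-\delta]$ by the constant $p_*(T-\delta)$. Since $p_*(T)=\xi$, this arc has no zeros if $\delta$ is small. Near $T$ we have $\|p_*\|=1+O(\tau)$ and
\[
Dp_*=-(Pz)'-A^*Pz=\frac{\tau^{k-2}}{(k-2)!}P(A^*)^{k-1}\xi+O(\tau^{k-1}).\qedhere
\]
\end{proof}

We turn to the nonlinear terms. A \emph{Carath\'eodory function} is measurable in $t$ and continuous in its other variables. For an integrable $h\ge0$, let $\cF_h$ be the class of Carath\'eodory functions $f:[0,T]\times\R^n\to\R^n$ such that
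\[
\|f(t,x)\|\le\mu(t)\Omega(\|x\|)+h(t).
\]
We call such an $f$ \emph{locally Lipschitz} if, on each ball, $f(t,\cdot)$ has a Lipschitz constant that is integrable in $t$. Some statements use the Osgood condition
\begin{itemize}
\item[\textbf{(O)}] $\displaystyle\int_0^\infty\frac{ds}{1+\Omega(s)}=\infty$.
\end{itemize}
Conditions (C1)--(C4) of \cite{HP}, where the weight $\mu$ is written $m_f$, imply that (O) holds and that $f$ is a locally Lipschitz member of $\cF_0$. The following consequence of Bihari's argument \cite{Bi} is standard.

\begin{lemma}\label{glob}
Assume (O), and let $f\in\cF_h$. For all $t_0\in[0,T]$ and $\xi\in\R^n$, the equation $x'=A(t)x+f(t,x)$ has a solution on $[0,T]$ with $x(t_0)=\xi$.
\end{lemma}

\begin{proof}
By Carath\'eodory's existence and continuation theorems, an a priori bound suffices. With $C=N_\Phi(\|\xi\|+\|h\|_1)$, a local solution satisfies
\[
\|x(t)\|\le\eta(t):=C+N_\Phi\Big|\int_{t_0}^t\mu\,\Omega(\|x\|)\,ds\Big| .
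\]
Thus $|\eta'|\le N_\Phi\mu\,\Omega(\eta)$, and so $\int_C^{\eta(t)}ds/(1+\Omega(s))\le N_\Phi\|\mu\|_1$. By (O), $\eta$ is bounded.
\end{proof}

The rest of this section concerns the problem of solving \eqref{gen} with $x(0)=x_0$ and $x(T)=x_1$. We fix a function $H:[0,T]\times\R^n\times\R^m\times\R^n\to\R$ with the following properties.
\begin{itemize}
\item[\textbf{(H1)}] $H(t,x,u,p)$ is a Carath\'eodory function, convex in $(x,u)$ and positively homogeneous of degree one in $p$.
\item[\textbf{(H2)}] For each $r\ge0$ there is an integrable $\gamma_r$ such that $|H(t,x,u,p)|\le\gamma_r(t)\|p\|$ whenever $\|x\|,\|u\|\le r$.
\end{itemize}
A Carath\'eodory function $F$ is \emph{dominated by} $H$ if $\langle p,F(t,x,u)\rangle\le H(t,x,u,p)$ for all values of the arguments. Taking $p=F(t,x,u)$ shows that in this case $\|F(t,x,u)\|\le\gamma_r(t)$ for $\|x\|,\|u\|\le r$.

For an arc $p$ and bounded measurable functions $y,u$ we define
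\begin{align*}
\ell(p;x_0,x_1)&=\langle p(0),x_0\rangle-\langle p(T),x_1\rangle,\\
\Lambda(p;y,u)&=\int_0^T\big[\langle p',y\rangle+H(t,y,u,p)\big]\,dt,\\
J(p)&=\int_0^T\sup_{(\xi,v)\in\R^n\times\R^m}\big[-\langle p'(t),\xi\rangle-H(t,\xi,v,p(t))\big]\,dt .
\end{align*}
The last integrand is measurable and at least $-\gamma_0\|p\|$, so $J(p)\in(-\infty,\infty]$. For $N\in\mathbb N$, let $U_N$ be the set of $\R^m$-valued polynomials $u$ on $[0,T]$ of degree at most $N$ with $\|u\|_\infty\le N$. We put
\[
Z_N=\{y\in L^\infty([0,T],\R^n):\|y\|_\infty\le N\}\times U_N,\qquad J_N(p)=-\inf_{(y,u)\in Z_N}\Lambda(p;y,u).
\]
We use Schauder's theorem in the following form \cite{GD}: a continuous map of a nonempty closed convex subset of a Banach space into itself, with relatively compact range, has a fixed point.

\begin{lemma}\label{fix}
Suppose that $J_N(p)\ge\ell(p;x_0,x_1)$ for every arc $p$. Then, for every $F$ dominated by $H$, there are $u\in U_N$ and a solution $x$ of \eqref{gen} with $x(0)=x_0$, $x(T)=x_1$ and $\|x\|_\infty\le N$.
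\end{lemma}

\begin{proof}
The set $Z_N$ is closed, bounded and convex in $L^2([0,T],\R^{n+m})$. For continuous $p$, the functional
\[
\cH_p(y,u)=\int_0^TH(t,y,u,p)\,dt
\]
is convex on $Z_N$, and it is continuous there by dominated convergence. Let
\[
W=C([0,T],\R^n)\times U_N\times C([0,T],\R^n),
\]
with the uniform norm. Given $w=(x,v,p)\in W$, put $\zeta=(x,v)$. The functional $z\mapsto\cH_p(z)+\frac12\|z-\zeta\|_2^2$ has a unique minimizer $z_w$ in $Z_N$. We compare $z_w$ with $z_w+s(z-z_w)$, use convexity, divide by $s$ and let $s\to0^+$. This gives
\begin{equation}\label{vi}
\langle z_w-\zeta,\,z_w-z\rangle_{L^2}\le\cH_p(z)-\cH_p(z_w),\quad z\in Z_N .
\end{equation}
Adding \eqref{vi} for $w$ with $z=z_{\tilde w}$ to \eqref{vi} for $\tilde w$ with $z=z_w$, we find
\[
\|z_w-z_{\tilde w}\|_2^2\le\|\zeta-\tilde\zeta\|_2\,\|z_w-z_{\tilde w}\|_2+2\sup_{Z_N}|\cH_p-\cH_{\tilde p}| .
\]
The supremum is at most
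\[
\int_0^T\max_{\|\xi\|,\|\eta\|\le N}|H(t,\xi,\eta,p(t))-H(t,\xi,\eta,\tilde p(t))|\,dt,
\]
which tends to $0$ as $\tilde p\to p$ uniformly, by (H1) and (H2). So $w\mapsto z_w$ is continuous from $W$ into $L^2$.

Write $z_w=(y,u)$, and define $\Gamma:W\to W$ by $\Gamma(w)=(\hat x,u,\hat p)$, where
\[
\hat x(t)=x_0+\int_0^tF(s,y(s),u(s))\,ds,\qquad
\hat p(t)=\hat x(T)-x_1-\int_t^T(y(s)-\hat x(s))\,ds .
\]
We have $\|F(s,y(s),u(s))\|\le\gamma_N(s)$, and $U_N$ is a compact subset of a finite dimensional space. Hence $\Gamma$ is continuous by dominated convergence, and its range is relatively compact by the Arzel\`a--Ascoli theorem. Let $w=(x,v,p)$ be a fixed point. Then $v=u$ and
\[
x'=F(t,y,u),\quad x(0)=x_0,\qquad p'=y-x,\quad p(T)=x(T)-x_1 .
\]
In particular $z_w-\zeta=(p',0)$. Inequality \eqref{vi} now says that $(y,u)$ minimizes $\Lambda(p;\cdot,\cdot)$ on $Z_N$, that is, $\Lambda(p;y,u)=-J_N(p)$. Using $x=y-p'$ and the domination of $F$, we obtain
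\begin{align*}
\|p(T)\|^2-\ell(p;x_0,x_1)&=\langle p(T),x(T)\rangle-\langle p(0),x(0)\rangle\\
&=\int_0^T\big[\langle p',y-p'\rangle+\langle p,F(t,y,u)\rangle\big]\,dt\\
&\le-\|p'\|_2^2-J_N(p).
\end{align*}
By the hypothesis, $\|p(T)\|^2+\|p'\|_2^2\le0$. Therefore $x(T)=x_1$ and $y=x$ a.e., which proves the lemma.
\end{proof}

The passage from $J_N$ to $J$ uses a compactness argument of Tonelli type, as in \cite{R2}.

\begin{theorem}\label{steer}
Let $\mathcal K\subset\R^n\times\R^n$ be compact, and suppose that
\begin{equation}\label{strict}
J(p)>\ell(p;x_0,x_1)\quad\text{for all }(x_0,x_1)\in\mathcal K\text{ and all arcs }p\not\equiv0 .
\end{equation}
Then there is $N$ such that the conclusion of Lemma \ref{fix} holds for all $(x_0,x_1)\in\mathcal K$ and all $F$ dominated by $H$.
\end{theorem}

\begin{proof}
Suppose not. By Lemma \ref{fix}, for each $N$ there are $(x_0^N,x_1^N)\in\mathcal K$ and an arc $p_N$ with
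\begin{equation}\label{viol}
J_N(p_N)<\ell(p_N;x_0^N,x_1^N).
\end{equation}
Both sides are positively homogeneous in $p_N$ and vanish at the zero arc, so we may assume $\|p_N\|_\infty=1$. The right side is then bounded by a constant $C$.

Let $E\subseteq[0,T]$ be measurable and $0<r\le N$. Take $u=0$, and take $y=-rp_N'/\|p_N'\|$ on $E\cap\{p_N'\ne0\}$ and $y=0$ elsewhere. From $-\Lambda(p_N;y,0)\le C$ we get
\[
\int_E\|p_N'\|\,dt\le\frac{C+\|\gamma_0\|_1}{r}+\frac1r\int_E\gamma_r\,dt,\quad N\ge r .
\]
As $r$ is arbitrary, $(p_N')$ is bounded in $L^1$ and uniformly integrable. By the Dunford--Pettis and Arzel\`a--Ascoli theorems, along a subsequence $p_N$ converges uniformly to an arc $p$ with $\|p\|_\infty=1$, and $p_N'\to p'$ weakly in $L^1$. We may also assume $(x_0^N,x_1^N)\to(x_0,x_1)\in\mathcal K$.

If $y$ is bounded and measurable and $u$ is a polynomial, then $(y,u)\in Z_N$ for large $N$, and $\Lambda(p_N;y,u)\to\Lambda(p;y,u)$. So \eqref{viol} yields
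\begin{equation}\label{lim}
-\Lambda(p;y,u)\le\ell(p;x_0,x_1).
\end{equation}
A bounded measurable function is the a.e.\ limit of a uniformly bounded sequence of polynomials. Hence \eqref{lim} holds for all bounded measurable $u$ as well.

Let $(\xi_i,v_i)_{i\ge1}$ be dense in $\R^n\times\R^m$, and put
\[
L_j(t)=\max_{i\le j}\big[-\langle p'(t),\xi_i\rangle-H(t,\xi_i,v_i,p(t))\big].
\]
Selecting at each $t$ the first maximizing index defines simple functions $y,u$, and \eqref{lim} gives $\int_0^TL_j\le\ell(p;x_0,x_1)$. The integrable functions $L_j$ increase to the integrand of $J(p)$. Thus $J(p)\le\ell(p;x_0,x_1)$, contrary to \eqref{strict}.
\end{proof}

\section{Exact controllability of nonlinear systems}

A \emph{trajectory} of \eqref{semi} is an arc that solves the equation a.e.\ on $[0,T]$ for some measurable $u$ with $Bu$ integrable. Let $R(x_0,f)$ be the set of final values $x(T)$ of the trajectories with $x(0)=x_0$.

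\begin{definition}
System \eqref{semi} is \emph{exactly controllable} if $R(x_0,f)=\R^n$ for every $x_0$. It is \emph{approximately controllable} if $\overline{R(x_0,f)}=\R^n$ for every $x_0$.
\end{definition}

For locally Lipschitz $f$, a trajectory is determined by $x_0$ and $u$. Our positive results produce bounded controls, and our negative results apply to all controls. So the choice of a Lebesgue space of admissible controls plays no role.

The function $G$ is positively homogeneous, nonincreasing in its first argument and nondecreasing in its second. It is lower semicontinuous, and $G(a,b)\ge-a\Omega(0)$. Therefore the \emph{action}
\[
S(p)=\int_0^TG\big(\mu\|p\|,\|Dp\|\big)\,dt\in(-\infty,\infty]
\]
is well defined for every arc $p$.

\begin{definition}
A \emph{barrier} for $(\mu,\Omega)$ is an arc $p\in\cP$ with $S(p)<\infty$.
\end{definition}

\begin{proposition}\label{bar}
Let $p$ be a barrier and let $h\ge0$ be integrable. There is a locally Lipschitz $f\in\cF_h$ such that every trajectory of \eqref{semi} satisfies
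\begin{equation}\label{trap}
\langle p(b),x(b)\rangle-\langle p(a),x(a)\rangle\ge\int_a^b\big[h\|p\|-G(\mu\|p\|,\|Dp\|)\big]\,dt
\end{equation}
for $0\le a\le b\le T$. If (O) holds, then $p$ has no zeros in $[0,T]$.
\end{proposition}

\begin{proof}
Put $\Omega_c(s)=\sup_{y\ge0}(ys-\Omega^*(y))$. This function is convex and nondecreasing, and $\Omega(0)\le\Omega_c\le\Omega$. So $x\mapsto\Omega_c(\|x\|)$ is finite and convex on $\R^n$, hence locally Lipschitz. Moreover, $b s-a\Omega_c(s)\le G(a,b)$ for all $a,b,s\ge0$. This is clear for $a=0$, and for $a>0$ one takes $y=b/a$. Define
\[
f(t,x)=\big(\mu(t)\Omega_c(\|x\|)+h(t)\big)\frac{p(t)}{\|p(t)\|},
\]
with $f(t,x)=0$ where $p(t)=0$. Since $B^*p=0$, along any trajectory we have
\[
\frac{d}{dt}\langle p,x\rangle=\langle Dp,x\rangle+\mu\|p\|\Omega_c(\|x\|)+h\|p\|\ge h\|p\|-G(\mu\|p\|,\|Dp\|).
\]
This proves \eqref{trap}.

Now assume (O), and suppose that $p(t_0)=0$ and $p(t_1)\ne0$. By \eqref{trap}, the values of $\langle p(t_1),x(t_1)\rangle$ over all trajectories are bounded below if $t_0<t_1$, and bounded above if $t_1<t_0$. This is impossible, because $x(t_1)$ can be prescribed arbitrarily by Lemma \ref{glob}.
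\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $\Omega$ be convex or concave. The following statements are equivalent.
\begin{itemize}
\item[(a)] There is no barrier for $(\mu,\Omega)$.
\item[(b)] For every integrable $h\ge0$ and every $r>0$ there is $N$ with the following property. For all $f\in\cF_h$ and $\|x_0\|,\|x_1\|\le r$, some polynomial control $u\in U_N$ has a trajectory with $x(0)=x_0$, $x(T)=x_1$ and $\|x\|_\infty\le N$. In particular, all these systems are exactly controllable.
\item[(c)] System \eqref{semi} is approximately controllable for every integrable $h\ge0$ and every locally Lipschitz $f\in\cF_h$.
\end{itemize}
If (O) holds, they are also equivalent to:
\begin{itemize}
\item[(d)] System \eqref{semi} is approximately controllable for every locally Lipschitz $f\in\cF_0$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (b) implies (c), and (c) implies (d).

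Suppose that $p$ is a barrier. Take a constant $h\ge0$ with $h\|p\|_1\ge S(p)+1$, and let $f$ be given by Proposition \ref{bar}. Every $z\in R(0,f)$ satisfies $\langle p(T),z\rangle\ge1$, so $0\notin\overline{R(0,f)}$. Thus (c) implies (a). If (O) holds, take $h=0$ instead. Then $p(T)\ne0$, and $R(0,f)$ lies in the half-space $\langle p(T),z\rangle\ge-S(p)$. Thus (d) implies (a).

It remains to deduce (b) from (a). Let first $\Omega$ be convex. The function
\begin{equation}\label{ham}
H(t,x,u,p)=\langle p,A(t)x+B(t)u\rangle+\|p\|\big(\mu(t)\Omega(\|x\|)+h(t)\big)
\end{equation}
satisfies (H1) and (H2), and it dominates the right side of \eqref{semi} for every $f\in\cF_h$. The integrand of $J(p)$ is infinite where $B^*p\ne0$, and it equals $G(\mu\|p\|,\|Dp\|)-h\|p\|$ elsewhere. Hence, for an arc $p\not\equiv0$,
\begin{equation}\label{JS}
J(p)=\begin{cases}S(p)-\int_0^Th\|p\|\,dt,&p\in\cP,\\ \infty,&p\notin\cP.\end{cases}
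\end{equation}
By (a), $J(p)=\infty$ in both cases, and (b) follows from Theorem \ref{steer}.

Let now $\Omega$ be concave. Then $\Omega(s)/s$ is nonincreasing, with a limit $l\ge0$ at infinity, and $\Omega(s)\ge ls$. We claim that for some $\varepsilon>0$ no $p\in\cP$ satisfies $\|Dp\|\le(l+\varepsilon)\mu\|p\|$ a.e. Otherwise there are $p_j\in\cP$ with $\|p_j\|_\infty=1$ and $\|Dp_j\|\le(l+1/j)\mu\|p_j\|$. Since $\|p_j'\|\le\|A\|+(l+1)\mu$, a subsequence converges uniformly to some $p\in\cP$. Passing to the limit in
\[
\int_a^bDp_j\,dt=p_j(b)-p_j(a)+\int_a^bA^*p_j\,dt
\]
gives $\|\int_a^bDp\|\le l\int_a^b\mu\|p\|$ for all $a<b$. So $\|Dp\|\le l\mu\|p\|$ a.e., and $S(p)\le0$. This contradicts (a) and proves the claim.

The claim says that there is no barrier for the convex function $\tilde\Omega(s)=(l+\varepsilon)s$. Also $\Omega\le\tilde\Omega+C$ for a constant $C\ge0$. The convex case, applied with $\tilde\Omega$ and $h+C\mu$, gives (b).
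\end{proof}

For convex $\Omega$ the argument also treats a single pair of states, up to the case of equality. Let $J$ be given by \eqref{JS}. If $J(p)>\ell(p;x_0,x_1)$ for all $p\in\cP$, then $x_1\in R(x_0,f)$ for every $f\in\cF_h$. If $J(p)<\ell(p;x_0,x_1)$ for some $p\in\cP$, then \eqref{trap} provides $f\in\cF_h$ with $x_1\notin\overline{R(x_0,f)}$.

The necessity of (a) was proved without using the shape of $\Omega$. For its sufficiency, some restriction on the shape is unavoidable. In the examples, $x^\perp$ is the image of $x\in\R^2$ under the rotation by $\pi/2$.

\begin{example}
Let $n=2$, $m=1$, $T=3$, and $\Omega(s)=s(2+\sin\ln s)$ with $\Omega(0)=0$. This function is increasing and satisfies (O). Let $B=e_1$ on $[0,1)$, $B=0$ on $[1,2]$, and $B=e_2$ on $(2,3]$. On $[1,2]$ let $A=2\pi\,\mathrm{Id}$ and $\mu=\pi/4$, and let both vanish elsewhere.

Since $\Omega(s)=s$ for arbitrarily large $s$, a barrier satisfies $\|Dp\|\le\mu\|p\|$ a.e. It has no zeros, so its direction turns by at most $\pi/4$ on $[1,2]$. But $p(1)\perp e_1$ and $p(2)\perp e_2$. Hence there is no barrier.

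On the other hand, $f(t,x)=\mu(t)(2+\sin\ln\|x\|)x^\perp$, with $f(t,0)=0$, is a Lipschitz member of $\cF_0$. Along a nonzero solution on $[1,2]$, the function $\ln\|x\|$ grows at the constant rate $2\pi$, so $x$ turns by exactly $\pi/2$. Therefore $R(0,f)\subseteq\R e_2$.
\end{example}

For general $\Omega$ we obtain a sufficient condition by choosing a convex majorant that depends on the two states. For the single interval $I=[0,T]$ this condition is of the classical type \cite{Da,Do}. The idea of applying the control only on a short interval is used in \cite{HP}.

\begin{theorem}\label{gram}
Assume (O), and let $B$ be square integrable. Suppose that
\begin{equation}\label{gc}
\sup_{I}\ \sup_{s\ge0}\Big(\frac{s}{N_\Phi^2\kappa_I}-\Omega(s)\int_I\mu\,dt\Big)=\infty,
\end{equation}
where $I$ ranges over the compact subintervals of $[0,T]$ on which \eqref{lin} is controllable. Then \eqref{semi} is exactly controllable, with bounded controls, for every integrable $h\ge0$ and every $f\in\cF_h$.
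\end{theorem}

\begin{proof}
Fix $f$, $x_0$ and $x_1$. By Lemma \ref{glob} there are trajectories $z_0,z_1$ with zero control such that $z_0(0)=x_0$ and $z_1(T)=x_1$. Put $C=\|z_0\|_\infty+\|z_1\|_\infty$. Choose $I=[a,b]$ and $s_0$ such that, with $K=N_\Phi^2\kappa_I\ge1$,
\[
\frac{s_0}{K}-\Omega(s_0)\int_I\mu\,dt>C+\|h\|_1+1 .
\]
Let $\rho=s_0-1>0$ and
\[
\tilde\Omega(s)=\Omega(s_0)+\sum_{j\ge0}\Omega(\rho+j+2)\max\{s-\rho-j,0\}.
\]
The sum is locally finite, $\tilde\Omega$ is convex and nondecreasing, and $\tilde\Omega(\rho)=\Omega(s_0)$. Moreover $\tilde\Omega\ge\Omega$, because the constant term dominates $\Omega$ on $[0,\rho+1]$ and the term of index $j$ dominates it on $[\rho+j+1,\rho+j+2]$.

We apply Theorem \ref{steer} on the interval $I$, with $H$ given by \eqref{ham} for $\tilde\Omega$. Let $p\not\equiv0$ be an arc on $I$ with $J(p)<\infty$. Then $B^*p=0$ a.e. Taking $s=\rho$ in the supremum that defines $G$, and using Proposition \ref{obs}, we get
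\begin{align*}
J(p)&\ge\rho\int_I\|Dp\|\,dt-\Big(\Omega(s_0)\int_I\mu\,dt+\|h\|_1\Big)\|p\|_\infty\\
&>C\|p\|_\infty\ge\langle p(a),z_0(a)\rangle-\langle p(b),z_1(b)\rangle .
\end{align*}
So a polynomial control steers $z_0(a)$ to $z_1(b)$ on $I$. We complete the trajectory with $z_0$ on $[0,a]$ and $z_1$ on $[b,T]$.
\end{proof}

Let $\beta(\omega)$ be the least eigenvalue of $M_{[T-\omega,T]}$, assumed positive for $0<\omega\le T$. In our notation, condition (C5) of \cite{HP} reads as follows.
\begin{itemize}
\item[\textbf{(C5)}] Whenever $C_1\ge0$, $C_\omega\to0$ as $\omega\to0$, and continuous functions $\alpha_\omega\ge0$ satisfy
\[
\alpha_\omega(t)\le C_\omega+\frac{C_1\omega}{\beta(\omega)}+N_\Phi\int_0^t\mu(s+T-\omega)\Omega(\alpha_\omega(s))\,ds,\quad0\le t\le\omega,
\]
the value of the integral at $t=\omega$ tends to $0$ as $\omega\to0$.
\end{itemize}
The constant functions $\alpha_\omega=C_1\omega/\beta(\omega)$ show that (C5) implies \eqref{hp}.

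\begin{corollary}\label{corhp}
Assume (O). Let $B$ be bounded, let $\beta(\omega)>0$ for $0<\omega\le T$, and suppose that
\begin{equation}\label{root}
\liminf_{\omega\to0^+}\ \Omega\Big(C\sqrt{\omega/\beta(\omega)}\Big)\int_{T-\omega}^T\mu\,dt=0\quad\text{for every }C>0 .
\end{equation}
Then \eqref{semi} is exactly controllable for every integrable $h\ge0$ and every $f\in\cF_h$. In particular, when $B$ is bounded, the hypotheses of \cite[Theorem 3.3]{HP} imply exact controllability.
\end{corollary}

\begin{proof}
Let $I=[T-\omega,T]$ and $c=N_\Phi\|B\|_\infty$. Then $\|M_I\|\le c^2\omega$, so $1\le\kappa_I\le c\sqrt{\omega/\beta(\omega)}$. Given $r>0$, take $s=rN_\Phi^2\kappa_I$ in \eqref{gc}. By \eqref{root}, the supremum is at least $r$. Hence Theorem \ref{gram} applies. Finally, $\sqrt{\omega/\beta(\omega)}\le c\,\omega/\beta(\omega)$, so \eqref{hp} implies \eqref{root}.
\end{proof}

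\begin{example}\label{unb}
The last assertion fails for square integrable $B$, even for approximate controllability. Let $n=2$, $m=1$, $T=1$ and $A=0$. Put $\theta(t)=(1-t)^{1/3}$ and $v(t)=(\cos\theta(t),\sin\theta(t))$. For $t<1$ let
\[
B(t)=\frac{v(t)}{\theta(t)},\qquad f(t,x)=\theta'(t)x^\perp,\qquad\mu=|\theta'|,\qquad\Omega(s)=1+s .
\]
Then $B\in L^2$, and $f$ is a Lipschitz member of $\cF_0$ that satisfies (C1)--(C4) of \cite{HP}. Using $\theta$ as the variable of integration, one finds that $M_{[a,b]}$ has the eigenvalues $\frac32(d\pm\sin d)$, where $d=\theta(a)-\theta(b)$. So \eqref{lin} is controllable on every subinterval, and $\beta(\omega)\sim\omega/4$. By Gronwall's inequality, the functions $\alpha_\omega$ in (C5) are uniformly bounded for small $\omega$, and therefore (C5) holds. However, $\langle v(t)^\perp,x(t)\rangle$ is constant along every trajectory, so each set $R(x_0,f)$ lies in a line.
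\end{example}

We next make the criterion of Theorem \ref{main} explicit for constant coefficients. In each part below (O) holds. Thus the absence of barriers is equivalent to the exact controllability of all systems \eqref{semi} satisfying \eqref{bound}, and also to their approximate controllability.

\begin{theorem}\label{inv}
Let $(A,B)$ be a constant controllable pair of index $k\ge2$. Let $\Omega$ be convex and nonconstant, and assume (O).
\begin{itemize}
\item[(i)] If $\mu$ vanishes on a set of positive measure, there is no barrier.
\item[(ii)] Let $\mu$ be positive and nonincreasing on $[0,T)$. None of the pairs $(\lambda\mu,\Omega)$, $\lambda>0$, has a barrier if and only if
\begin{equation}\label{test}
\int_0^T\mu(t)\,\Omega^*\Big(\frac{\varepsilon(T-t)^{k-2}}{\mu(t)}\Big)\,dt=\infty\quad\text{for every }\varepsilon>0 .
\end{equation}
\item[(iii)] Let $\lambda>0$ and
\[
\Omega(s)=(s+e)\ln(s+e),\qquad\mu(t)=\frac{\lambda\,(T-t)^{k-2}}{\ln\big(e+(T-t)^{-1}\big)} .
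\]
There is no barrier if and only if $\lambda\le\sigma/(k-1)!$, with $\sigma$ as in \eqref{sigma}.
\end{itemize}
\end{theorem}

\begin{proof}
We write $\tau=T-t$. By Proposition \ref{bar}, barriers have no zeros.

(i) A barrier satisfies $Dp=0$ a.e.\ on $E=\{\mu=0\}$. The derivative of an absolutely continuous function vanishes a.e.\ on its zero set. So if $B^*(A^*)^jp=0$ a.e.\ on $E$, then $B^*(A^*)^{j+1}p=-B^*(A^*)^jp'=0$ a.e.\ on $E$. By induction and the rank condition, $p=0$ a.e.\ on $E$, a contradiction.

(ii) Subtracting $\Omega(0)$ from $\Omega$ changes the integrals involved by finite amounts. We may therefore assume $\Omega(0)=0$, so that $G\ge0$. The integrand in \eqref{test} is $G(\mu,\varepsilon\tau^{k-2})$.

Suppose that it is integrable for some $\varepsilon$. The arc of Lemma \ref{const}(ii) satisfies $\|Dp_*\|\le C\tau^{k-2}\|p_*\|$ a.e.\ on $[0,T]$. For $\lambda=C/\varepsilon$ we get
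\[
G(\lambda\mu\|p_*\|,\|Dp_*\|)\le\lambda\|p_*\|\,G(\mu,\varepsilon\tau^{k-2}),
\]
so $p_*$ is a barrier for $(\lambda\mu,\Omega)$.

Conversely, let $p$ be a barrier for $(\lambda\mu,\Omega)$ with $\|p\|_\infty=1$. Then $g=G(\lambda\mu,\|Dp\|)$ is nonnegative and integrable. Put $I_t=[t,t+\tau/2]$. Since $\min\|p\|>0$, Lemma \ref{const}(i) gives $\varepsilon,\delta>0$ such that the mean of $\|Dp\|$ on $I_t$ is at least $\lambda\varepsilon\tau^{k-2}$ for $0<\tau\le\delta$. The mean of $\mu$ on $I_t$ is at most $\mu(t)$. As $G$ is a supremum of linear functions, it follows that
\[
\lambda\,G(\mu(t),\varepsilon\tau^{k-2})\le\frac2\tau\int_{I_t}g(s)\,ds .
\]
Now $s\in I_t$ means $T-s\le\tau\le2(T-s)$. By Fubini's theorem, the integral of the right side over $[T-\delta,T]$ is at most $(2\ln2)\|g\|_1$. On $[0,T-\delta]$ the weight $\mu$ has a positive lower bound. Also, $\Omega^*$ is bounded near $0$, because $\Omega$ is convex and nonconstant. After decreasing $\varepsilon$, the integral in \eqref{test} is therefore finite.

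(iii) Here $\Omega^*(y)=e^{y-1}-ey$ for $y\ge2$, and $\Omega^*(y)=-e$ for $0\le y\le2$. So an arc $p\in\cP$ without zeros is a barrier if and only if
\begin{equation}\label{expo}
\int_0^T\mu\,\exp\Big(\frac{\|Dp\|}{\mu\|p\|}\Big)\,dt<\infty .
\end{equation}
Put $\nu=\sigma/(\lambda\,(k-2)!)$. For $p=p_*$, the exponent in \eqref{expo} is bounded away from $t=T$, and it equals $\nu\ln(1/\tau)+O(1)$ as $\tau\to0$. Near $T$ the integrand is thus comparable to
\begin{equation}\label{model}
\frac{\tau^{k-2-\nu}}{\ln(1/\tau)} .
\end{equation}
This function is integrable at $\tau=0$ exactly when $\nu<k-1$, that is, when $\lambda>\sigma/(k-1)!$. In that case $p_*$ is a barrier.

Conversely, let $p$ be a barrier, normalized so that $\xi=p(T)$ is a unit vector. For every $s\ge0$ we have
\[
s\|Dp\|\le G(\mu\|p\|,\|Dp\|)+\mu\|p\|\Omega(s).
\]
We integrate over $[T-\tau,T]$ with $s=\tau^{1-k}$. As $\tau\to0$,
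\[
\int_{T-\tau}^T\mu\,dt\le\frac{\lambda\tau^{k-1}}{\ln(e+1/\tau)},\qquad\Omega(\tau^{1-k})=O\big(\tau^{1-k}\ln(1/\tau)\big),
\]
and hence $\int_{T-\tau}^T\|Dp\|=O(\tau^{k-1})$. By \eqref{voc},
\[
p(t)=e^{\tau A^*}\xi+O(\tau^{k-1}).
\]
Since $Pp=0$, this forces $\xi\in V$. Also $Pp'=0$, so for a.e.\ $t$ near $T$,
\[
\|Dp(t)\|\ge\|PA^*p(t)\|\ge\frac{\sigma\,\tau^{k-2}}{(k-2)!}-O(\tau^{k-1}),\qquad\|p(t)\|=1+O(\tau).
\]
The integrand in \eqref{expo} is therefore bounded below near $T$ by a positive multiple of \eqref{model}. Its integrability gives $\lambda>\sigma/(k-1)!$.
\end{proof}

\begin{example}
We close with the double integrator
\[
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},
\]
for which \cite[Example 3.4]{HP} gives approximate controllability when $\|f(x)\|\le\|x\|^\theta$ with $0<\theta<1/2$. The members of $\cP$ have the form $p=(p_1,0)$, and $Dp=(p_1',p_1)$. Hence
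\begin{equation}\label{di}
S(p)\ge\int_0^T|p_1|\,G(\mu,1)\,dt,
\end{equation}
where $0\cdot\infty=0$, with equality when $p_1$ is constant.

Let $\Omega$ be convex or concave, and assume (O). Barriers have no zeros, so Theorem \ref{main} gives a complete answer for every integrable weight $\mu\ge0$. All systems satisfying \eqref{bound} are exactly controllable if and only if
\[
\int_0^TG(\mu(t),1)\,dt=\infty .
\]
For $\Omega(s)=s^\theta$ with $0<\theta<1$ this always holds, in agreement with \cite{Da,Do}. For $\Omega(s)=(s+e)\ln(s+e)$ the condition becomes
\[
\int_0^T\mu(t)\,e^{1/\mu(t)}\,dt=\infty,
\]
where the integrand is $\infty$ at the zeros of $\mu$. It is satisfied by $\mu(t)=1/\ln(e+(T-t)^{-1})$. By comparison, $\beta(\omega)\sim\omega^3/12$, so (C5) requires the much faster decay $\int_{T-\omega}^T\mu=o(\omega^2/\ln(1/\omega))$.

Finally let $\Omega(s)=s^2$, for which (O) fails and $G(a,b)=b^2/(4a)$ when $a>0$. If there is a barrier, \eqref{di} shows that $1/\mu$ is integrable on some interval. Conversely, if $1/\mu$ is integrable on $[a,b]$, we obtain a barrier by taking $p_1=(t-a)^2(b-t)^2$ on $[a,b]$ and $p_1=0$ elsewhere. So all systems with $\|f(t,x)\|\le\mu(t)\|x\|^2+h(t)$, for arbitrary integrable $h$, are exactly controllable if and only if $1/\mu$ is integrable on no subinterval of positive length.
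\end{example}

\end{document}
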